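# Nonparametric Pricing of Asian Options from Noisy Call Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the price of a continuously averaged Asian option in the local volatility model from $n$ noisy prices of European calls. The call price surface is strictly free of arbitrage and known outside the compact range of quoted maturities and strikes. The local volatility has known Hölder smoothness $\beta>0$, the design is uniform and the errors are Gaussian. We construct a kernel based estimator whose error is $O_P(n^{-r(\beta)+\delta})$ for every $\delta>0$, where
$$r(\beta)=\min\Big\{\frac12,\ \min_{j\ge2}\frac{j(1+j\beta)}{j(2\beta+7)-3}\Big\}.$$
Under a nondegeneracy condition no estimator has a better exponent. We verify this condition for Asian puts and calls, for all but isolated strikes, when the known part of the surface is of Black-Scholes type. For $\beta>7/4$ the estimator is $\sqrt n$-consistent, asymptotically normal and efficient. Below this threshold the exponent has infinitely many phase transitions, and it exceeds $1/7$ however small $\beta$ is.

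Keywords: Asian option, call price surface, local volatility, minimax rate, nonlinear functional, semiparametric efficiency

## 1 Introduction

A main reason for estimating call prices is that they determine the prices of claims which are not quoted. Let $X$ be the discounted price of an asset, and let $C(t,x)=\mathbb E(X_t-x)_+$ be the price of the call with maturity $t$ and strike $x$. By Breeden and Litzenberger (1978), $C_{xx}(t,\cdot)$ is the state price density (SPD) of $X_t$, so $C$ determines the price of every European claim. Path-dependent claims also require a model for the dynamics. The standard choice is the local volatility model of Dupire (1994),
$$dX_t=\sigma(t,X_t)X_t\,dB_t,\qquad \tfrac12\sigma^2(t,x)x^2=\frac{C_t(t,x)}{C_{xx}(t,x)},\tag{1}$$
in which the price of an Asian option is a nonlinear functional of $C$.

Nonparametric estimation of $C$ from noisy quotes is well developed. Aït-Sahalia and Lo (1998) use kernel regression. Aït-Sahalia and Duarte (2003) and Yatchew and Härdle (2006) impose the no-arbitrage constraints at one maturity, and Fengler (2009) treats whole surfaces. Birke and Pilz (2007) obtain a constrained estimator at one maturity by kernel methods alone. They stress that a price should not be computed from an estimate of the SPD, which converges more slowly than an estimate of the call price. For path-dependent claims this detour seems unavoidable, because the SPD is the denominator in (1).

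Much less is known about such claims. The recovery of $\sigma$ is ill-posed and has been studied by regularization methods (Crépey, 2003; Egger and Engl, 2005). Lowther (2008) proved that the law of the calibrated process nevertheless depends continuously on $C$, but gave no rate. Chassagneux, Crépey, Loeper and Ruelland (2026) prove stability results for calibration by optimal transport. Detlefsen and Härdle (2007) study the calibration risk of exotic options in parametric models. Minimax results are available for exponential Lévy models (Belomestny and Reiß, 2006) and for prices which are linear in the law at one maturity (Lim and Zhang, 2026). We are not aware of an earlier minimax rate or efficient estimator for a path-dependent price in the nonparametric model (1).

In this paper we determine the minimax exponent for payoffs that depend on continuous time averages of the asset. We assume a uniform design, Gaussian errors, a known smoothness $\beta$, and a strictly arbitrage-free surface which is known outside the quoted range. The lower bound also needs a nondegeneracy condition on the payoff. The usual rate for the SPD and the volatility in this setting is $n^{-\beta/(2\beta+7)}$, and its exponent tends to zero with $\beta$. The exponent $r(\beta)$ for the price always exceeds $1/7$, and it equals $1/2$ exactly when $\beta\ge7/4$.

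The shape of $r$ differs from the classical one. For integral functionals the quadratic term determines the rate, and there is a single phase transition (Bickel and Ritov, 1988; Birgé and Massart, 1995). Here, for every $j\ge2$, there is an interval of values of $\beta$ on which the term of order $j$ determines the rate.

Several of our tools are known. Unbiased estimation of a Taylor polynomial goes back to Ibragimov, Nemirovskii and Khas'minskii (1986), and we use it with sample splitting as in Koltchinskii and Li (2023). Hyperbolic truncation of higher order terms appears in Robins, Li, Tchetgen and van der Vaart (2008). Priors with matching moments were used by Lepski, Nemirovski and Spokoiny (1999). The gradient of an exotic price with respect to call prices is the vega decomposition of Dupire (2019), and the integration by parts behind it is related to the backward equation in Lowther (2008). Our new ingredients are a bound which gains one derivative in every term of the Taylor expansion, and a construction showing that this gain cannot be improved at any order.

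Section 2 describes the model and the kernel estimators. Section 3 defines the estimator of the price and states the main results, Theorems 3.2 to 3.4. Section 4 discusses the exponent and verifies the nondegeneracy condition in the log-normal case. Section 5 concludes, and all proofs are given in the appendix.

## 2 Preliminaries: Call price surfaces and kernel estimators

### 2.1 The model and the no-arbitrage constraints

Let $X_0=x_0>0$ and let the option to be priced expire at time $1$. Calls are quoted in a rectangle $Q=[t_1,t_2]\times[x_1,x_2]$ with $0<t_1<1<t_2$ and $0<x_1<x_2$. We observe
$$Y_l=C(Z_l)+\varepsilon_l,\qquad l=1,\dots,n,\tag{2}$$
where the $Z_l$ are uniform on $Q$, the $\varepsilon_l$ are $\mathcal N(0,\varsigma^2)$ with $\varsigma>0$, and all these variables are independent.

Outside $Q$ some extrapolation is necessary. We assume that $C$ agrees there with the surface $C^0$ of a known reference model. Its local volatility $\sigma_0$ is bounded away from zero, and $\sigma_0(t,e^y)$ is bounded together with all its derivatives. The Black-Scholes model is an example.

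For non-integer $s>0$ let $\|\cdot\|_s$ be the parabolic Hölder norm, of order $s$ in $x$ and $s/2$ in $t$ (Ladyženskaja, Solonnikov and Ural'ceva, 1968). Fix a compact rectangle $Q'\subset(0,\infty)^2$ which contains $Q$ in its interior. Let $\beta>0$ be non-integer, and let $L$ be so large that $C^0_t,C^0_{xx}\ge2/L$ on $Q'$. We write
$$C=C^0+u,\qquad m=C_t,\qquad q=C_{xx},\qquad \alpha=m/q,$$
and assume that $u$ belongs to
$$\mathcal C(\beta,L)=\{u:\ \operatorname{supp}u\subset Q,\ \ \|u\|_{2+\beta}\le L,\ \ m\ge1/L\text{ and }q\ge1/L\text{ on }Q\}.$$
The last two inequalities are strict forms of the calendar and convexity constraints. Quantities of the reference model carry the index $0$.

The volatility in (1) is then $\beta$-Hölder on $Q'$ and lies between two positive constants, so (1) has a unique weak solution (Stroock and Varadhan, 1979). The call prices of this solution equal $C$. Indeed, both are bounded solutions of $C_t=\alpha C_{xx}$, and they agree for small $t$.

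Let $A_t=\int_0^tg(s,X_s)\,ds$ for a smooth function $g$ with values in $\mathbb R^d$. We estimate the price
$$J(u)=\mathbb E\,\varphi(A_1)$$
under one of the following assumptions.

* **(A1)** $d=1$, $g(t,x)=x$, and $\varphi$ is bounded and integrable.
* **(A2)** $d$ and $g$ are arbitrary, and $\varphi$ is a Schwartz function.

Assumption (A1) covers the arithmetic Asian put, $\varphi(a)=(k-a)_+1_{\{a\ge0\}}$. It covers the Asian call as well, because the two prices differ by the known amount $x_0-k$.

### 2.2 Kernel estimators at several bandwidths

Let $K\in C_c^\infty(\mathbb R^2)$ have integral one, and let all its moments of total degree between $1$ and $\beta+2$ vanish. Put
$$K_h(t,x)=h^{-3}K(t/h^2,x/h),\qquad h_0=n^{-1/(2\beta+7)},\qquad h_k=2^{-k}h_0.$$
Let $N=\lceil2+7/\beta\rceil$, and choose disjoint subsamples $S_0,\dots,S_N$ of size $n'=\lfloor n/((N+1)\log n)\rfloor$. The estimator
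$$\hat u^{(i)}_k(z)=\frac{|Q|}{n'}\sum_{l\in S_i}\big(Y_l-C^0(Z_l)\big)K_{h_k}(z-Z_l)$$
has mean $K_{h_k}*u$. Our pilot estimator is $\hat u=\hat u_0^{(0)}$. Its error is $u-\hat u=\sum_{k\ge0}D_k$, where
$$D_0=K_{h_0}*u-\hat u,\qquad D_k=(K_{h_k}-K_{h_{k-1}})*u\quad(k\ge1).$$
Given $S_0$, each subsample $S_i$ with $i\ge1$ provides the unbiased estimators
$$\hat D^{(i)}_0=\hat u_0^{(i)}-\hat u,\qquad \hat D_k^{(i)}=\hat u_k^{(i)}-\hat u^{(i)}_{k-1}\quad(k\ge1).$$

Throughout, $0<\gamma\le\min(\beta,1)/2$ is an auxiliary number which does not enter the estimator. The sign $\lesssim$ denotes an inequality up to a constant that does not depend on $n$, $k$ or $u$. Put $|v|_k=\|v\|_{2+\gamma}+h_k\|v\|_{3+\gamma}$ and $b_k=(nh_k^7)^{-1/2}$. Note that $b_k\ge b_0=h_0^\beta$.

**Lemma 2.1** *With probability tending to one, uniformly over $\mathcal C(\beta,L)$,*
$$\|D_k\|_\infty\lesssim h_k^{2+\beta}\log n,\qquad |D_k|_k\lesssim h_k^{\beta-\gamma}\log n\qquad\text{for all }k\ge0,$$
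$$|\hat D^{(i)}_k|_k\lesssim b_kh_k^{-\gamma}\log n\qquad\text{for all }i\ge1\text{ and all }k\text{ with }h_k\ge n^{-1/4},$$
$$\|\hat u-u\|_{2+\gamma}\lesssim h_0^{\beta-\gamma}\log n,\qquad \|\hat u\|_{3+\gamma}\lesssim1+h_0^{\beta-1-\gamma}\log n.$$

## 3 Estimation of Path-dependent Prices

### 3.1 Sensitivity to the call price surface

Let $\mathbb B$ be the Banach space of functions with support in $Q'$ and finite norm $\|\cdot\|_{2+\gamma}$. Let $\mathcal U\subset\mathbb B$ be the open convex set on which $\|u\|_{2+\gamma}<L'$ and $m,q>1/(2L)$ on $Q'$. We take $L'$ so large that $\mathcal C(\beta,L)$ has positive distance from the complement of $\mathcal U$.

Put $\hat\varphi(\xi)=(2\pi)^{-d}\int\varphi(a)e^{-i\xi\cdot a}da$. For $\xi\in\mathbb R^d$ and $0<t\le1$ define $V=\xi\cdot g$ and
$$f(t,x)=\mathbb E[e^{i\xi\cdot(A_1-A_t)}\mid X_t=x],\qquad \theta(t,x)=\mathbb E[e^{i\xi\cdot A_t}\mid X_t=x].$$

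**Theorem 3.1** *Assume (A1) or (A2).*

*(a) The functional $J$ is infinitely Fréchet differentiable on $\mathcal U$, and each derivative is bounded.*

*(b) If $u\in\mathcal U$ is smooth, then $J'(u)[v]=\int_{Q'}W(u)v$. Here $W(u)=0$ for $t>1$, and $W(u)=\int\hat\varphi(\xi)W_\xi\,d\xi$ for $t\le1$, with*
$$W_\xi=-\frac2m\big(m\alpha f_{xx}\theta_x\big)_x+i\theta\,(2V_xf_x+V_{xx}f).\tag{3}$$
*Moreover,*
$$\|W(u)\|_{L^2(Q')}\lesssim1+\|u\|_{3+\gamma}.\tag{4}$$

*(c) If smooth $u_\nu$ converge to $u$ in $\mathcal U$ and $\|u_\nu\|_{3+\gamma}$ is bounded, then $W(u_\nu)$ converges in $L^2(Q')$. The limit $W(u)$ represents $J'(u)$.*

Formula (1) contains two derivatives of $C$, so one would expect four in the gradient. By (4) essentially three suffice, and the bound is linear in the higher norm. This gain passes to the derivatives of all orders.

**Corollary 3.1** *Let $j\ge2$ and $\lambda\ge1$. Let $u\in\mathcal U$ be smooth, at least a fixed distance from the complement of $\mathcal U$, and such that $\|u\|_{3+\gamma}\le\lambda$. Then for smooth $v_1,\dots,v_j\in\mathbb B$,*
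$$|J^{(j)}(u)[v_1,\dots,v_j]|\lesssim\big(\lambda^{1+\gamma}\|v_1\|_{L^2}+\lambda^{-5}\|v_1\|_{2+\gamma}\big)\prod_{i=2}^j\big(\|v_i\|_{2+\gamma}+\lambda^{-1}\|v_i\|_{3+\gamma}\big).$$

### 3.2 The estimator

For $j\ge2$ put
$$\bar h_j=n^{-j/(j(2\beta+7)-3)},\qquad e_j(\beta)=\frac{j(1+j\beta)}{j(2\beta+7)-3},\qquad I_j=\{\mathbf k\in\mathbb N_0^j:\ h_{k_1}\cdots h_{k_j}\ge\bar h_j^{\,j}\}.$$
Thus $\bar h_j^{1+j\beta}=n^{-e_j}$ and $r(\beta)=\min\{1/2,e_2,e_3,\dots\}$.

Write $\hat C=C^0+\hat u$ and $\hat W=W(\hat u)$. If $\operatorname{supp}\hat u\subset Q'$ and $\hat C_t,\hat C_{xx}>0$ on $Q'$, we define
$$\begin{aligned}\hat J={}&J(\hat u)+\frac{|Q|}{n-n'}\sum_{l\notin S_0}\hat W(Z_l)\big(Y_l-\hat C(Z_l)\big)-\int_{Q'\setminus Q}\hat W\hat u\\&+\sum_{j=2}^N\frac1{j!}\sum_{\mathbf k\in I_j}J^{(j)}(\hat u)\big[\hat D^{(1)}_{k_1},\dots,\hat D^{(j)}_{k_j}\big].\end{aligned}\tag{5}$$
Otherwise we set $\hat J=J(0)$.

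The first term in (5) is the price in the pilot model. The rest of the first line is the amount by which the pilot misprices the portfolio of calls with weights $\hat W$. The second line estimates the higher order terms.

### 3.3 Asymptotic behavior

In this subsection we assume the model of section 2.1 and either (A1) or (A2).

**Theorem 3.2** *For every $\delta>0$,*
$$\sup_{u\in\mathcal C(\beta,L)}\mathbb P_u\big(|\hat J-J(u)|>n^{-r(\beta)+\delta}\big)\longrightarrow0.$$

**Theorem 3.3** *If $\beta>7/4$, then for every $u\in\mathcal C(\beta,L)$,*
$$\sqrt n\,\big(\hat J-J(u)\big)\xrightarrow{D}\mathcal N\Big(0,\ \varsigma^2|Q|\int_QW(u)^2\Big),$$
*and $\int_Q\hat W^2\to\int_QW(u)^2$ in probability. If the inequalities defining $\mathcal C(\beta,L)$ are strict at $u$, then $\hat J$ is semiparametrically efficient at $u$.*

A lower bound needs a condition on the payoff, since some claims can be replicated by calls. With $\theta^0$ and $f^0$ computed in the reference model, put
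$$\Xi(t,x)=\int\hat\varphi(\xi)\,\theta^0_x(t,x)f^0_{xx}(t,x)\,d\xi.$$
This function is real and continuous. We use the condition

* **(N)** $\Xi$ does not vanish identically on $Q\cap\{t<1\}$.

**Theorem 3.4** *Under (N) there is a constant $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde J}\ \sup_{u\in\mathcal C(\beta,L)}\mathbb P_u\big(|\tilde J-J(u)|\ge c\,n^{-r(\beta)}\big)\ge\frac13,$$
*where the infimum is taken over all estimators based on (2). In particular, for $\beta<7/4$ no estimator is $\sqrt n$-consistent uniformly over $\mathcal C(\beta,L)$.*

## 4 The Exponent and the Log-normal Case

### 4.1 Phase transitions

We have $e_j\ge1/2$ if and only if $\beta\ge(5j-3)/(2j(j-1))$. This threshold decreases in $j$ and equals $7/4$ for $j=2$. Further, $e_j\le e_{j+1}$ if and only if $\beta\ge\beta_j$, where $\beta_j$ is the positive root of
$$2j(j+1)\beta^2+(7j^2+j-3)\beta=3.$$
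The roots $\beta_2\approx0.106$, $\beta_3\approx0.047$, $\beta_4\approx0.026,\dots$ decrease strictly to zero. Hence
$$r(\beta)=\begin{cases}1/2,&\beta\ge7/4,\\ (4\beta+2)/(4\beta+11),&\beta_2\le\beta\le7/4,\\ e_j(\beta),&\beta_j\le\beta\le\beta_{j-1},\ j\ge3.\end{cases}$$
Since $e_j(\beta)>(1+2\beta)/(7+2\beta)$ and $e_j(0)\to1/7$, the exponent exceeds $1/7$ and tends to $1/7$ as $\beta\to0$. The table compares it with the exponent for the volatility.

| $\beta$ | 0.03 | 0.08 | 0.5 | 1.5 | 2.5 |
|---|---|---|---|---|---|
| volatility, $\beta/(2\beta+7)$ | 0.004 | 0.011 | 0.063 | 0.150 | 0.208 |
| price, $r(\beta)$ | 0.177 | 0.201 | 0.308 | 0.471 | 0.500 |
| order of the decisive term | 4 | 3 | 2 | 2 | 1 |

The proofs explain this picture. An oscillation of the SPD with wavelength $h$ and amplitude $h^\beta$ contributes $h\cdot h^{j\beta}$ to the term of order $j$. A pattern that shows only in products of $j$ neighboring oscillations cannot be detected when $h\le\bar h_j$. A larger $j$ therefore costs powers of $h^\beta$, but it permits a larger wavelength, which the additional factor $h$ rewards.

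### 4.2 Asian puts and calls with a Black-Scholes reference

**Theorem 4.1** *Let $\sigma_0$ be constant. The arithmetic Asian put satisfies (N) for all strikes $k>0$ outside a set which has no accumulation point in $(0,\infty)$.*

For these strikes $r(\beta)$ is the exact minimax exponent of the Asian put and of the Asian call.

## 5 Conclusion

In the model of section 2.1 the price of an Asian option can be estimated much faster than the SPD or the local volatility from which it is computed. For $\beta>7/4$ it can be estimated efficiently at the parametric rate, and Theorem 3.3 gives confidence intervals when $\varsigma$ is known or estimated and the limiting variance is positive. For $\beta\le7/4$ the upper and lower bounds have the same exponent under (N), but they leave open a factor $n^{o(1)}$. We have not treated discrete monitoring, barriers, an unknown surface outside the quoted range, or the behavior in finite samples.

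## Appendix: Proofs

**Proof of Lemma 2.1.** The kernel $K_{h_k}-K_{h_{k-1}}$ and its derivatives annihilate the parabolic Taylor polynomials of $u$. Hence $\|D_k\|_s\lesssim h_k^{2+\beta-s}$ for $k\ge1$ and $s\in\{0,2+\gamma,3+\gamma\}$, where $s=0$ denotes the supremum norm. In the same way, $\|K_{h_0}*u\|_{3+\gamma}\lesssim1+h_0^{\beta-1-\gamma}$.

Let $\mathcal E_i$ be the event, depending only on $S_i$, that
$$\|\hat u^{(i)}_k-K_{h_k}*u\|_s\lesssim(nh_k^3)^{-1/2}h_k^{-s}\log n$$
for these $s$ and all $k$ with $h_k\ge n^{-1/4}$. Apply Bernstein's inequality to the derivatives of $\hat u_k^{(i)}$ on a grid of polynomial size, and interpolate between the derivatives. Since $n'h_k^3$ grows like a power of $n$, this gives $\mathbb P(\mathcal E_i)\to1$ uniformly, if the constant is large enough. All assertions hold on $\bigcap_i\mathcal E_i$, because $(nh_0^3)^{-1/2}=h_0^{2+\beta}$. $\square$

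**Proof of Theorem 3.1.** Choose $t_0>0$ with $Q'\subset\{t>t_0\}$ and put $\Omega=Q'\cap\{t\le1\}$. Let $\Omega\subset\Omega_1\subset\Omega_2$ be compact rectangles in $(t_0,1]\times(0,\infty)$, each separated from the bottom and the sides of the next. The sign $\lesssim_\xi$ allows an additional factor that is a power of $1+|\xi|$.

*Step 1: Fourier representation.* Put
$$\chi(\xi)=\mathbb E\,\big|\mathbb E[e^{i\xi\cdot A_{t_0}}\mid X_{t_0}]\big|\le1.$$
This depends only on the reference model. By the Markov property,
$$\int|\theta(t,x)|\,q(t,x)\,dx\le\chi(\xi)\qquad(t_0\le t\le1).\tag{6}$$
We claim that for every $M$,
$$\int|\hat\varphi(\xi)|\,(1+|\xi|)^M\chi(\xi)^{1/2}\,d\xi<\infty.\tag{7}$$

Under (A2) this is clear. Under (A1) let $U_t>0$ be the derivative of $\log X_t$ with respect to $\log x_0$, and put $\sigma_s=\sigma_0(s,X_s)$. The Malliavin derivatives of $\log X_{t_0}$ and $A_{t_0}$ at time $s$ are $U_{t_0}\sigma_s/U_s$ and $(\sigma_s/U_s)\int_s^{t_0}X_tU_t\,dt$. By Lagrange's identity the determinant of their covariance matrix is
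$$\frac{U_{t_0}^2}{2}\int_0^{t_0}\!\!\int_0^{t_0}\Big(\frac{\sigma_s\sigma_{s'}}{U_sU_{s'}}\int_s^{s'}X_tU_t\,dt\Big)^2ds\,ds'.$$
It has negative moments of all orders, since $\sup_tU_t^{\pm1}$ and $\sup_tX_t^{\pm1}$ have all moments. A Malliavin smooth random vector with this property has a Schwartz density (Nualart, 2006, Proposition 2.1.5). Hence $\chi$ decays faster than every power, and (7) follows because $\hat\varphi$ is bounded.

Put $J_\xi(u)=\mathbb Ee^{i\xi\cdot A_1}$. By Fourier inversion and the Markov property,
$$J(u)=\int\hat\varphi(\xi)J_\xi(u)\,d\xi,\qquad J_\xi(u)=\int(\theta qf)(t_0,x)\,dx.\tag{8}$$

*Step 2: Part (a).* The function $f$ is bounded by one and solves $f_t+\alpha f_{xx}+iVf=0$ with $f(1,\cdot)=1$. For a $\gamma$-Hölder function $F$ supported in $Q'$, let
$$RF(t,x)=\mathbb E\Big[\int_t^1e^{i\xi\cdot(A_s-A_t)}F(s,X_s)\,ds\ \Big|\ X_t=x\Big].$$
This is the bounded solution of $v_t+\alpha v_{xx}+iVv=-F$ with $v(1,\cdot)=0$, and $|RF|\le\int_0^1\sup_x|F(s,x)|\,ds$.

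For any solution $v$ of this equation with constant terminal value, the local Schauder estimate gives
$$\|v\|_{2+\gamma;\Omega_1}\lesssim_\xi\sup_{\Omega_2}|v|+\|F\|_{\gamma;\Omega_2}.\tag{9}$$
See Ladyženskaja et al. (1968, Chapter IV, §10). The dependence on $\xi$ follows by rescaling parabolic cylinders of radius comparable to $(1+|\xi|)^{-1/2}$. The estimate is uniform over $\mathcal U$, and it also holds for the pair $\Omega\subset\Omega_1$.

If $\alpha$ is replaced by $\alpha+b$ with $\operatorname{supp}b\subset Q'$, the new solution $\tilde f$ satisfies
$$\tilde f=f+T_b\tilde f,\qquad T_bv=R(bv_{xx}).\tag{10}$$
By (9), $T_b$ has operator norm $\lesssim_\xi\|b\|_\gamma$ for the norm $\sup|v|+\|v\|_{2+\gamma;\Omega_1}$. The Neumann series shows that $f$ is an analytic function of $\alpha$, with each derivative $\lesssim_\xi1$.

The map $u\mapsto\alpha-\alpha_0=(u_t-\alpha_0u_{xx})/(q_0+u_{xx})$ from $\mathcal U$ to the $\gamma$-Hölder functions is smooth with bounded derivatives. By (6) and (8), each derivative of $J_\xi$ is therefore $\lesssim_\xi\chi(\xi)$. Now (a) follows from (7).

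*Step 3: Formula (3).* Let $u$ be smooth. Then $f$ and $\theta$ are smooth. The variation of $\alpha$ in the direction $v$ is $(v_t-\alpha v_{xx})/q$. Hence (8) and (10) give
$$J_\xi'(u)[v]=\int_\Omega\theta f_{xx}(v_t-\alpha v_{xx})=-\int_\Omega\big[(\theta f_{xx})_t+(\alpha\theta f_{xx})_{xx}\big]v.$$
There is no boundary term because $f_{xx}(1,\cdot)=0$.

The forward equation for $\theta q$ is $(q\theta)_t=(m\theta)_{xx}+iVq\theta$. Since $q_t=m_{xx}$, it reduces to
$$\theta_t=\alpha\theta_{xx}+2\frac{m_x}q\theta_x+iV\theta.\tag{11}$$
Differentiating the equation for $f$ twice gives
$$(f_{xx})_t=-(\alpha f_{xx})_{xx}-iVf_{xx}-2iV_xf_x-iV_{xx}f.$$
When both equations are inserted, the terms $\theta(\alpha f_{xx})_{xx}$ cancel, and so do the terms $iV\theta f_{xx}$. The coefficient of $v$ becomes
$$-2\alpha f_{xx}\theta_{xx}-2(\alpha f_{xx})_x\theta_x-2\frac{m_x}m\alpha f_{xx}\theta_x+i\theta(2V_xf_x+V_{xx}f),\tag{12}$$
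which is (3).

*Step 4: The bound (4).* Put $\Lambda=1+\|u\|_{3+\gamma}$, so that $\|m_x\|_\gamma+\|\alpha_x\|_\gamma\lesssim\Lambda$ on $\Omega_2$. By (9), $\|f\|_{2+\gamma;\Omega_1}\lesssim_\xi1$. The function $f_x$ solves the same equation with $F=\alpha_xf_{xx}+iV_xf$. A second application of (9) gives $\|f_x\|_{2+\gamma;\Omega}\lesssim_\xi\Lambda$.

Since $V$ is real, (11) implies
$$(q|\theta|^2)_t-(m|\theta|^2)_{xx}=-2m|\theta_x|^2.$$
Let $\zeta\ge0$ be a cutoff function which equals one on $\Omega_1$ and vanishes near the bottom and the sides of $\Omega_2$. Using $|\theta|\le1$ and (6), we get
$$2\int\zeta m|\theta_x|^2\le\int|\theta|^2(q\zeta_t+m\zeta_{xx})\lesssim\chi(\xi).$$
No derivative of $m$ occurs here. Thus, uniformly over smooth $u\in\mathcal U$,
$$\|\theta\|_{L^2(\Omega_2)}+\|\theta_x\|_{L^2(\Omega_1)}\lesssim\chi(\xi)^{1/2}.\tag{13}$$

Next let $\zeta$ be a cutoff function between $\Omega$ and $\Omega_1$, and put $\eta=\zeta\theta$. By (11) and (13), $\|\eta_t-\alpha\eta_{xx}\|_{L^2}\lesssim_\xi\Lambda\chi^{1/2}$. Moreover,
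$$-\operatorname{Re}\int(\eta_t-\alpha\eta_{xx})\bar\eta_{xx}=\tfrac12\int|\eta_x(1,x)|^2dx+\int\alpha|\eta_{xx}|^2.$$
The Cauchy-Schwarz inequality yields $\|\theta_{xx}\|_{L^2(\Omega)}\lesssim_\xi\Lambda\chi^{1/2}$.

Each term of (12) contains at most one factor of size $\Lambda$. Hence $\|W_\xi\|_{L^2(\Omega)}\lesssim_\xi\Lambda\chi(\xi)^{1/2}$, and (4) follows from (7).

*Step 5: Part (c).* Fix $\xi$. Along the sequence the coefficients of (11) are bounded in the $\gamma$-Hölder norm. By the interior Schauder estimate, $\|\theta\|_{2+\gamma;\Omega}$ is bounded. By (12), $W_\xi(u_\nu)$ is then bounded in the $\gamma$-Hölder norm on $\Omega$. Every uniform limit point represents $J'_\xi(u)$, so the sequence converges uniformly. Dominated convergence in $\xi$ completes the proof. $\square$

**Proof of Corollary 3.1.** By homogeneity we may assume that the factors in the product equal one. On a cube of fixed size around the origin consider
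$$F(y_2,\dots,y_j)=J'\Big(u+\sum_{i\ge2}y_iv_i\Big)[v_1].$$
By (4), $|F|\lesssim\lambda\|v_1\|_{L^2}$. By Theorem 3.1(a), the derivatives of $F$ of any fixed order $M>j$ are $\lesssim\|v_1\|_{2+\gamma}$.

On a smaller cube $[-\varrho,\varrho]^{j-1}$, the Taylor polynomial of $F$ of degree $M-1$ is therefore $\lesssim\lambda\|v_1\|_{L^2}+\varrho^M\|v_1\|_{2+\gamma}$. All norms on polynomials of fixed degree are equivalent. So the coefficient of $y_2\cdots y_j$ is at most a constant times $\varrho^{1-j}$ times this bound. This coefficient is $J^{(j)}(u)[v_1,\dots,v_j]$. Take for $\varrho$ a small multiple of $\lambda^{-\gamma/j}$, and take $M\ge j+5j/\gamma$. $\square$

**Proof of Theorem 3.2.** We write $x\preceq y$ if $x\lesssim n^{c\gamma}y$, where $c$ depends only on $\beta$. We condition on $S_0$ and assume that $\mathcal E_0$ holds. For large $n$, Corollary 3.1 then applies at $\hat u$ with every $\lambda\ge1/h_0$.

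By Theorem 3.1(a), Lemma 2.1 and the choice of $N$,
$$J(u)=J(\hat u)+J'(\hat u)[u-\hat u]+\sum_{j=2}^N\frac1{j!}\sum_{\mathbf k\in\mathbb N_0^j}J^{(j)}(\hat u)[D_{k_1},\dots,D_{k_j}]+o(n^{-1/2}).$$
We compare this expansion with (5).

*The linear term.* The correction in the first line of (5) has conditional mean $J'(\hat u)[u-\hat u]$. By (4) and Lemma 2.1, its standard deviation is $\preceq n^{-1/2}(1+h_0^{\beta-1})$. This is $\lesssim n^{-r(\beta)}$, because
$$\frac12+\frac{\beta-1}{2\beta+7}=\frac{4\beta+5}{4\beta+14}>\frac{4\beta+2}{4\beta+11}=e_2.$$

*The omitted terms.* For $\mathbf k\in\mathbb N_0^j$ let $h(\mathbf k)$ be the geometric mean of $h_{k_1},\dots,h_{k_j}$. By symmetry assume that $k_1$ is the largest index, and put $\lambda=1/h_{k_1}$. Corollary 3.1 and Lemma 2.1 give
$$|J^{(j)}(\hat u)[D_{k_1},\dots,D_{k_j}]|\lesssim(\log n)^j\,h_{k_1}\prod_{i=1}^jh_{k_i}^{\beta-\gamma}\le(\log n)^j\,h(\mathbf k)^{1+j(\beta-\gamma)}.$$
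At most $(M+1)^j$ indices have sum $M$, and for them $h(\mathbf k)=2^{-M/j}h_0$. Hence the sum over $\mathbf k\notin I_j$ is $\preceq\bar h_j^{1+j\beta}=n^{-e_j}$.

*The estimated terms.* Let $\mathbf k\in I_j$, again with $k_1$ largest and $\lambda=1/h_{k_1}$. Lemma 2.1 applies to all its bandwidths, since $h_{k_1}\ge\bar h_j^{\,j}h_0^{1-j}\ge n^{-17/77}$. The estimation error of this term is
$$\sum_{i=1}^jJ^{(j)}(\hat u)\big[D_{k_1},\dots,D_{k_{i-1}},\ \hat D^{(i)}_{k_i}-D_{k_i},\ \hat D^{(i+1)}_{k_{i+1}},\dots,\hat D^{(j)}_{k_j}\big].$$
Consider the $i$-th summand. Condition on all subsamples except $S_i$, and assume that their events $\mathcal E_l$ hold. The summand equals $\ell(\hat D^{(i)}_{k_i}-D_{k_i})$ for a fixed linear functional $\ell$.

Let $\Delta=K_{h_{k_i}}-K_{h_{k_i-1}}$, or $\Delta=K_{h_0}$ if $k_i=0$. The summand is a centered mean of $n'$ independent variables, and its variance is at most a constant times
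$$\frac1{n'}\int_Q|\ell(\Delta(\cdot-z))|^2dz=\frac1{n'}\sup_{\|w\|_{L^2(Q)}\le1}|\ell(\Delta*w)|^2.$$
Here $\|\Delta*w\|_{L^2}\lesssim1$ and $\|\Delta*w\|_{2+\gamma}\lesssim\lambda^{7/2+\gamma}\le\lambda^5$.

Apply Corollary 3.1 with $v_1=\Delta*w$. The argument in position $l\ne i$ contributes a factor $\preceq b_{k_l}$. If $i>1$, the first argument is $D_{k_1}$, and it contributes only $\preceq h_{k_1}^\beta\le b_{k_i}$. In both cases the standard deviation is
$$\preceq n^{-1/2}\lambda\prod_{l=2}^jb_{k_l}=h_{k_1}^{5/2}\prod_{l=1}^jb_{k_l}\le h(\mathbf k)^{5/2}\big(n\,h(\mathbf k)^7\big)^{-j/2}.$$
The right hand side decreases in $h(\mathbf k)$ and equals $n^{-e_j}$ at $h(\mathbf k)=\bar h_j$.

The set $I_j$ has $O((\log n)^j)$ elements. By Chebyshev's inequality, the total error of order $j$ is $\preceq n^{-e_j}$ with probability tending to one, uniformly in $u$. Since $\gamma$ may be arbitrarily small, the theorem follows. $\square$

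**Proof of Theorem 3.3.** For $\beta>7/4$ all $e_j$ exceed $1/2$. With $\gamma$ small, the preceding proof shows that the terms of order $j\ge2$ contribute an error $o_P(n^{-1/2})$. By Lemma 2.1 and Theorem 3.1(c), $\hat W\to W(u)$ in $L^2$ in probability. Also $\|\hat u-u\|_\infty\to0$ in probability, and $n'/n\to0$. Computing conditional variances, we obtain
$$\hat J-J(u)=\frac{|Q|}n\sum_{l=1}^nW(u)(Z_l)\,\varepsilon_l+o_P(n^{-1/2}).$$
The central limit theorem gives the asymptotic distribution.

If the constraints are strict at $u$, the model contains $u+sv$ for small $s$ and every smooth $v$ supported in the interior of $Q$. The scores of these submodels are $v(Z)\varepsilon/\varsigma^2$. The function $|Q|W(u)(Z)\varepsilon$ lies in their closed linear span, and its inner product with such a score is $J'(u)[v]$. It is therefore the efficient influence function. An estimator that is asymptotically linear with this function is efficient (van der Vaart, 1998, Lemma 25.23). $\square$

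**Proof of Theorem 3.4.** The reference model has smooth coefficients. Interior estimates for (11), together with (13), give $\sup_\Omega|\theta^0_x|\lesssim_\xi\chi(\xi)^{1/2}$. By (7), $\Xi$ is well defined and continuous. It is real because replacing $\xi$ by $-\xi$ conjugates the integrand. Fix $j\ge2$.

*Step 1: A chain of $j$ bumps.* Let $\bar\alpha>0$, and let $\psi_i(s,y)$ be smooth with compact support in $(i-1,i)\times(0,1)$, for $i=1,\dots,j$. Put $N_{j+1}=1$. For $i=j,\dots,2$ let $H_i$ be the bounded solution of
$$\partial_sH_i+\bar\alpha\,\partial_y^2H_i=-(\partial_s\psi_i-\bar\alpha\,\partial_y^2\psi_i)N_{i+1},\qquad H_i=0\ \text{ for }s\ge j,$$
and put $N_i=\partial_y^2H_i$. Finally let $\kappa(\bar\alpha)=\iint N_2\,\partial_y\psi_1$. This is continuous in $\bar\alpha$.

We claim that for given $\bar\alpha$ the $\psi_i$ can be chosen such that $\kappa(\bar\alpha)\ne0$. Let $\Theta$ be a polynomial with $\Theta_s=\bar\alpha\Theta_{yy}$. On the support of $\psi_i$ we have $(\partial_s+\bar\alpha\partial_y^2)N_{i+1}=0$. Integration by parts gives, for $s\le i-1$,
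$$\int H_i(s,y)\Theta(s,y)\,dy=-2\bar\alpha\iint\psi_i\,\partial_y(N_{i+1}\Theta_y).\tag{14}$$
For such $s$ the function $H_i(s,\cdot)$ is real analytic and rapidly decreasing. If (14) is nonzero, then $\partial_yN_i(s,\cdot)$ cannot vanish on an interval.

For $i=j$ take $\Theta=y^2+2\bar\alpha s$ and any $\psi_j$ with nonzero integral. For $i=j-1,\dots,2$ take $\Theta=y$ and choose $\psi_i$ with $\iint\psi_i\,\partial_yN_{i+1}\ne0$. In the same way choose $\psi_1$ with $\iint\psi_1\,\partial_yN_2\ne0$. This proves the claim.

By (N), there is an interior point $z^*$ of $Q\cap\{t<1\}$ with $\Xi(z^*)\ne0$. Choose the $\psi_i$ for $\bar\alpha=\alpha_0(z^*)$. Then
$$\Gamma=2\alpha_0\,q_0^{1-j}\kappa(\alpha_0)\,\Xi$$
has no zero on a small compact rectangle $Q^*\subset Q\cap\{t<1\}$ around $z^*$.

*Step 2: The alternatives.* Put $h=\bar h_j$ and $a=c_0h^\beta$, with a small constant $c_0>0$. Place a grid of disjoint cells $z_c+(0,jh^2)\times(0,h)$ in $Q^*$, where $z_c=(t_c,x_c)$. Their number is of order $h^{-3}$. For $\omega_{c,i}\in[-1,1]$ let
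$$u_\omega=\sum_{c,i}\omega_{c,i}v_{c,i},\qquad v_{c,i}(t,x)=ah^2\psi_i\Big(\frac{t-t_c}{h^2},\frac{x-x_c}h\Big).$$
Then $\|u_\omega\|_{2+\beta}\lesssim c_0$, $\|u_\omega\|_{2+\gamma}\lesssim h^{\beta-\gamma}$ and $\|u_\omega\|_{3+\gamma}\lesssim h^{\beta-1-\gamma}$. So $u_\omega\in\mathcal C(\beta,L)$ for small $c_0$ and large $n$.

Write $\partial_{c,i}=\partial/\partial\omega_{c,i}$. We prove that
$$\sup_\omega\sum_c\big|\partial_{c,1}\cdots\partial_{c,j}J(u_\omega)-a^jh^4\Gamma(z_c)\big|=o(a^jh).\tag{15}$$

Fix $\xi$ and write $u=u_\omega$. We first show that $\theta_x$ is close to $\theta^0_x$. The difference $\eta=\theta-\theta^0$ is bounded by $2$ and vanishes for $t\le t_0$. By (11),
$$(q|\eta|^2)_t-(m|\eta|^2)_{xx}+2m|\eta_x|^2=2\operatorname{Re}\Big(\bar\eta\,\big[2u_{tx}\theta^0_x+u_t\theta^0_{xx}-u_{xx}(\theta_t^0-iV\theta^0)\big]\Big).$$
Multiply by a cutoff function $\zeta(M^{-1}\log x)$ and integrate over $t_0\le t\le1$ and $x>0$. The second term contributes $O(1/M)$, because $m\lesssim x^2q$. Let $M\to\infty$, and integrate the term with $u_{tx}$ by parts in $x$. Since $|u_t|+|u_{xx}|\lesssim a$, we get $\|\eta_x\|^2_{L^2(\Omega)}\lesssim_\xi a(1+\|\eta_x\|_{L^2(\Omega)})$. Thus
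$$\sup_\omega\|\theta_x-\theta^0_x\|_{L^2(\Omega)}\to0.\tag{16}$$

Now fix a cell and drop the index $c$ from $v_{c,i}$. Put
$$\dot\alpha_i=\frac{\partial_tv_i-\alpha\,\partial_x^2v_i}{q},\qquad F_{j+1}=f,\qquad F_i=T_{\dot\alpha_i}F_{i+1}\quad(i=j,\dots,2).$$
The supports of the $v_i$ are disjoint and ordered in time. Hence the mixed derivatives of $\alpha$ vanish, and $T_{\dot\alpha_l}T_{\dot\alpha_i}=0$ for $l>i$. By (10), $\partial_{c,2}\cdots\partial_{c,j}f=F_2$.

On the support of $v_1$ the functions $\theta$, $m$ and $\alpha$ do not depend on the later bumps $v_2,\dots,v_j$. We integrate (3) against $v_1$, integrate by parts and differentiate. This gives
$$\partial_{c,1}\cdots\partial_{c,j}J_\xi=\int2\alpha\theta_x\,\partial_x^2F_2\Big(\partial_xv_1-v_1\frac{m_x}m\Big)+\int i\theta v_1\big(2V_x\partial_xF_2+V_{xx}F_2\big).\tag{17}$$

To evaluate (17), rescale by
$$G_i(s,y)=a^{-(j-i+1)}h^{-2}F_i(t_c+h^2s,\ x_c+hy).$$
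In the variables $(s,y)$, the functions $\alpha$, $q$ and $f_{xx}$ differ from the constants $\alpha_0(z_c)$, $q_0(z_c)$ and $f^0_{xx}(z_c)$ by $o(1)$ in the $\gamma$-Hölder norm on compact sets. The potential becomes $ih^2V$.

We argue by downward induction on $i$. The source term in the equation for $G_i$ is supported in $[0,j]\times[0,1]$ and has Hölder norm $\lesssim_\xi1$. Hence $|G_i|\lesssim_\xi1$ everywhere, and the interior Schauder estimate gives $\|G_i\|_{2+\gamma}\lesssim_\xi1$ on compact sets. Take any sequence with $n\to\infty$, $z_c\to z$ and arbitrary $\omega$. Every limit point of $G_i$ is a bounded solution of the limiting constant coefficient equation and vanishes for $s\ge j$. By uniqueness it equals $f^0_{xx}(z)q_0(z)^{-(j-i+1)}H_i$, with $\bar\alpha=\alpha_0(z)$. Consequently
$$\partial_y^2G_2=f^0_{xx}(z_c)\,q_0(z_c)^{1-j}N_2+o(1)$$
on $[0,1]^2$, uniformly in $c$ and $\omega$, where $N_2$ is computed with $\bar\alpha=\alpha_0(z_c)$.

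In (17) we have $\partial_x^2F_2=a^{j-1}\partial_y^2G_2$ and $\partial_xv_1=ah\,\partial_y\psi_1$. Further, $v_1m_x=O(ah^2+a^2h)=o(ah)$, and the second integrand is $\lesssim_\xi a^jh^2|\theta|$. The rescaling has Jacobian $h^3$. Using (16) and the continuity of $\theta^0_x$, we obtain
$$\sup_\omega\sum_c\big|\partial_{c,1}\cdots\partial_{c,j}J_\xi-a^jh^4\big(2\alpha_0q_0^{1-j}\kappa(\alpha_0)\theta^0_xf^0_{xx}\big)(z_c)\big|=o(a^jh).$$
By (13) and (17) the left hand side is also $\lesssim_\xi a^jh\,\chi(\xi)^{1/2}$. Dominated convergence and (7) give (15).

*Step 3: Two priors.* For $0\le\tau\le1/2$ let $\pi_\tau$ be the law under which the cells are independent and $(\omega_{c,1},\dots,\omega_{c,j})$ has density $2^{-j}(1+\tau P_c)$, where $P_c=\prod_i\omega_{c,i}$. We apply the identity $\int_{-1}^1wF(w)\,dw=\int_{-1}^1\frac{1-w^2}2F'(w)\,dw$ in each coordinate of a cell. It yields
$$\frac d{d\tau}\mathbb E_{\pi_\tau}J=\sum_c\mathbb E_{\pi_\tau}\big[w_c\,\partial_{c,1}\cdots\partial_{c,j}J\big],\qquad w_c=\frac{\prod_i\frac12(1-\omega_{c,i}^2)}{1+\tau P_c}.$$
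Here $0\le w_c\le1$ and $\mathbb E_{\pi_\tau}w_c=3^{-j}$. Since $\Gamma$ has constant sign on $Q^*$, (15) gives
$$\Delta_n:=|\mathbb E_{\pi_{1/2}}J-\mathbb E_{\pi_0}J|\gtrsim a^jh=c_0^j\,n^{-e_j}.\tag{18}$$

In particular, $J$ is not constant on the convex set $\mathcal C(\beta,L)$. So the class contains a fixed segment along which $J$ has a nonzero derivative. Two points of this segment at distance $\epsilon n^{-1/2}$ have Kullback-Leibler divergence $O(\epsilon^2)$, and their prices differ by a multiple of $\epsilon n^{-1/2}$. This proves the theorem for $\beta\ge7/4$.

From now on let $\beta<7/4$, and let $j$ minimize $e_j$, so that $e_j=r(\beta)$. Then
$$1+j\beta<(2\beta+7)e_j\le(2\beta+7)e_2=1+2\beta+\tfrac32e_2.$$
Since $e_2<1/2$, this gives $(j-2)\beta<3/4$ and $(j-1)\beta<5/2$.

The density of one cell is bounded above and below on a cube, so it satisfies a Poincaré inequality. The inequality passes to the product $\pi_\tau$ with the same constant. The $v_{c,i}$ have disjoint supports, and $\|v_{c,i}\|_{L^2}^2\lesssim a^2h^7$. By (4),
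$$\operatorname{Var}_{\pi_\tau}J\lesssim\mathbb E_{\pi_\tau}\sum_{c,i}\Big(\int W(u_\omega)v_{c,i}\Big)^2\lesssim a^2h^7\big(1+h^{\beta-1-\gamma}\big)^2.$$
Together with (18), this shows that
$$\frac{(\operatorname{Var}_{\pi_\tau}J)^{1/2}}{\Delta_n}=O\big(h^{5/2-(j-1)\beta}+h^{3/2-\gamma-(j-2)\beta}\big)\to0.\tag{19}$$

*Step 4: The priors cannot be distinguished.* Let $\mathbb P^\tau$ be the law of the sample when $\omega$ is drawn from $\pi_\tau$. Given the design, the statistics
$$T_{c,i}=\varsigma^{-2}\sum_lv_{c,i}(Z_l)\big(Y_l-C^0(Z_l)\big)$$
are sufficient for $\omega$. Given also $\omega$, they are independent with laws $\mathcal N(\omega_{c,i}s_{c,i},s_{c,i})$, where $s_{c,i}=\varsigma^{-2}\sum_lv_{c,i}(Z_l)^2$.

Let $\mu_{c,i}$ be the posterior mean of $\omega_{c,i}$ under the uniform prior $\pi_0$. Then
$$\frac{d\mathbb P^{1/2}}{d\mathbb P^0}=\prod_c\Big(1+\frac12\prod_i\mu_{c,i}\Big).$$
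Under $\mathbb P^0$ and given the design, the $\mu_{c,i}$ are independent and centered. Each is an odd function of $T_{c,i}$, and its derivative is a posterior variance, hence at most one. Therefore its conditional second moment is at most $\min(1,s_{c,i}+s_{c,i}^2)\le2s_{c,i}$.

The Kullback-Leibler divergence is at most the logarithm of the second moment of the likelihood ratio. We apply this given the design and then average. Since the supports are disjoint, $\mathbb E\prod_is_{c,i}\le\prod_i\mathbb Es_{c,i}$. Thus
$$\operatorname{KL}(\mathbb P^{1/2},\mathbb P^0)\le\sum_c\mathbb E\prod_i2s_{c,i}\lesssim h^{-3}(na^2h^7)^j=c_0^{2j}.$$
For small $c_0$ the total variation distance is at most $1/10$, by Pinsker's inequality. For every estimator $\tilde J$ it follows that
$$\mathbb P^0\big(|\tilde J-\mathbb E_{\pi_0}J|\ge\Delta_n/2\big)+\mathbb P^{1/2}\big(|\tilde J-\mathbb E_{\pi_{1/2}}J|\ge\Delta_n/2\big)\ge\frac9{10}.$$
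By (19), under one of the two priors the event $|\tilde J-J(u_\omega)|\ge\Delta_n/4$ has probability at least $9/20-o(1)$. In view of (18), this proves the theorem. $\square$

**Proof of Theorem 4.1.** Fix an interior point $(t,x)$ of $Q$ with $t<1$. Given $X_t=x$, the variables $A_t$ and $A_1-A_t$ are independent and distributed as $A(x)$ and $xH$, where
$$A(x)=\int_0^tx_0^{1-s/t}x^{s/t}e^{\sigma_0(B_s-sB_t/t)}ds,\qquad H=\int_0^{1-t}e^{\sigma_0\tilde B_s-\sigma_0^2s/2}ds,$$
and $B,\tilde B$ are independent Brownian motions. Differentiating under the expectation gives
$$\theta^0_xf^0_{xx}=(i\xi)^3\int e^{i\xi a}p(da),\qquad p=p_1*p_2.$$
Here $p_1(da)=\mathbb E[A'(x);A(x)\in da]$ and $p_2(da)=\mathbb E[H^2;xH\in da]$ are finite, nonzero, positive measures on $(0,\infty)$.

As noted at the start of the preceding proof, $|\theta_x^0|\lesssim_\xi\chi(\xi)^{1/2}$, so the Fourier transform of $p$ decays faster than every power. Hence $p$ has a smooth density which vanishes on $(-\infty,0]$. For the put with strike $k$ we obtain
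$$\Xi(t,x)=-\int_0^k(k-a)p'''(a)\,da=-p'(k).$$
The density $p$ is integrable and not zero, so it is not constant on $(0,\infty)$. It remains to show that it is real analytic there.

By Yor (1992), the pair $(\int_0^Te^{2B_s}ds,B_T)$ has the density
$$\frac1a\exp\Big(-\frac{1+e^{2y}}{2a}\Big)\vartheta_T\Big(\frac{e^y}a\Big),\qquad \vartheta_T(r)=\frac{re^{\pi^2/(2T)}}{\sqrt{2\pi^3T}}\int_0^\infty e^{-z^2/(2T)-r\cosh z}\sinh z\,\sin\frac{\pi z}T\,dz.$$
The function $\vartheta_T$ is nonnegative and real analytic on $(0,\infty)$. By Brownian scaling, the density $\pi(a\mid x)$ of $A(x)$ is real analytic in $(a,x)$. Differentiating $\mathbb E\psi(A(x))$ in $x$ for test functions $\psi$ shows that $p_1'=-\partial_x\pi(\cdot\mid x)$. So $p_1$ has an analytic density.

Next, $H$ is a multiple of a variable distributed as $\int_0^Te^{2(B_s-s)}ds$, with $T=\sigma_0^2(1-t)/4$. By Girsanov's theorem and the substitution $r=e^y/a$, this variable has the density
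$$e^{-T/2}a^{-2}e^{-1/(2a)}\int_0^\infty e^{-ar^2/2}r^{-2}\vartheta_T(r)\,dr.$$
The integral is a Laplace transform of a positive measure and is finite for all $a>0$. So $p_2$ has an analytic density as well.

Finally, for $k$ near a given $k_0>0$,
$$p(k)=\int_0^{k_0/2}p_1(a)p_2(k-a)\,da+\int_0^{k-k_0/2}p_2(a)p_1(k-a)\,da.$$
In both integrals $k-a$ stays in a compact subset of $(0,\infty)$, and so does the variable upper limit. Both are therefore analytic in $k$. Hence the zeros of $p'$ have no accumulation point in $(0,\infty)$. $\square$
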